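\documentclass[10pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Depth and Size of\\ Universal Deep Morphological Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of universality for the Max-Plus-Min (MPM) networks of Fotopoulos and Maragos. They represented a difference of maxout units with $K$ affine terms in $d$ variables, on a compact domain, using depth $O(\log d)$, width $O(dK)$ and $O(dK\log d)$ active parameters. We prove that the least depth at which all continuous piecewise linear functions are representable is exactly $\lceil\log_2d\rceil+2$, and exactly $\lceil\log_3d\rceil+2$ with residual connections. Without such connections, approximating gradients in $L^p$ takes exactly $\lceil\log_2d\rceil+1$ layers ($p<\infty$, $d\ge3$), and approximating values takes exactly two. In the worst case, exact representation needs $\Theta(dK)$ active parameters, $dK+O(d^2)$ units and $\Theta(d^2K)$ stored parameters. Finally, width $d+1$ suffices for every $K$, whereas width $d-1$ fails even for approximation.
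\end{abstract}

\section{Introduction}

An ordinary neuron computes a sum of products. A morphological neuron computes a maximum or a minimum of sums, in the manner of the dilations and erosions of mathematical morphology \citep{serra,ritter}. Networks of such neurons need few multiplications, which leads to a basic question: how many layers and parameters must they spend to compute what a conventional network computes?

Several universality theorems are known. That of \citet{mondal} keeps dense linear layers in the architecture. \citet{luo} need only input multipliers followed by a min-plus and a max-plus layer, but their construction approximates values and not gradients. The closest work to ours is that of \citet{fm}. They introduced the Max-Plus-Min (MPM) network, which has one multiplication per unit, and proved that it represents every continuous piecewise linear function on a compact set. Their bound on the active parameters exceeds the size of a maxout representation \citep{goodfellow} by a factor $O(\log d)$. Their later paper \citep{fm2} concerns training. We know of no improvement of these guarantees and of no lower bounds for the architecture.

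Much more is known about conventional networks. Two hidden ReLU layers represent every continuous piecewise linear function \citep{brunck,zimmermann}. On a cube, ReLU networks of width $d+1$ are universal approximators \citep{hs}, and width $d+3$ gives exact representation \citep{hanin}. \citet{grillo} proved depth hierarchies for maxout networks of bounded indegree and rank, and noted that networks of indegree two need logarithmic depth merely to read their input. These lower bounds do not apply to the MPM, in which each unit reads the entire previous layer.

\paragraph{Contributions.} We give a sharp form of the universality theorem of \citet{fm}.
\begin{itemize}
\item We find the optimal depth for exact representation in every dimension, with and without residual connections. The lower bound holds at any width. It rests on our main technical result, an obstruction to writing a piecewise linear function as a sum of two functions with degenerate gradients.
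\item We find the optimal depths for approximating values and for approximating gradients in $L^p$. Depth $2$ suffices for the first task, while the second requires logarithmic depth.
\item We determine the numbers of active and of stored parameters up to absolute constant factors, and the number of units up to an additive term independent of $K$.
\item We reduce the width needed for exact representation from $O(dK)$ to $d+1$, which is within one of optimal.
\end{itemize}

\section{Prerequisites}

Throughout, $\D\subset\R^d$ is compact with non-empty interior, $[k]=\{1,\dots,k\}$, and $h=\lceil\log_2d\rceil$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Distances, balls and Lipschitz constants refer to $\|\cdot\|_\infty$.

\paragraph{Morphological layers.} An \emph{MPM network} of depth $L$ has input $x^{(0)}=x$, layer sizes $N^{(0)}=d,N^{(1)},\dots,N^{(L)}=1$, and units
\[
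x^{(n)}_i=\alpha^{(n)}_i\Big[\Big(w^{(n)}_{i0}\vee\max_{j\in[N^{(n-1)}]}\big(x^{(n-1)}_j+w^{(n)}_{ij}\big)\Big)+\Big(m^{(n)}_{i0}\wedge\min_{j\in[N^{(n-1)}]}\big(x^{(n-1)}_j+w^{(n)}_{ij}\big)\Big)\Big].
\]
All parameters are real. The output is $y=x^{(L)}_1$, and its activation is fixed to $\alpha^{(L)}_1=1$. Layers $1,\dots,L-1$ are \emph{hidden}. In the residual variant (RMPM), each hidden layer with $N^{(n)}=N^{(n-1)}$ adds $x^{(n-1)}_i$ to the right-hand side.

The \emph{width} is $\max_{n\ge1}N^{(n)}$. The \emph{stored} parameters are all weights, biases and hidden activations. A weight or bias is \emph{active} if its term attains the maximum or the minimum for some input in $\D$. Hidden activations always count as active.

\paragraph{Piecewise linear functions.} The \emph{chambers} of a finite arrangement of affine hyperplanes are the components of the complement of their union. A continuous function on $\R^d$ is \emph{piecewise linear} (PWL) if it is affine on the chambers of some arrangement. Every PWL function is a difference of two convex PWL functions \citep{melzer}, and so has the form
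\begin{equation}\label{eq:K}
f=\max_{k\in I}\ell_k+\min_{k\in J}\ell_k,\qquad \ell_k(x)=a_k\cdot x+b_k,
\end{equation}
where the non-empty sets $I,J$ partition $[K]$. We then call $f$ a \emph{$K$-term function}. This is the maxout representation, and it has $(d+1)K$ parameters. A network \emph{represents} $f$ if $y=f$ on $\D$.

\begin{definition}[Universality]
A class of networks is
\begin{itemize}
\item a \emph{universal approximator} if its outputs are dense in $C(\D)$;
\item a \emph{first-order universal approximator in $L^p$} if for every $g\in C^1(\R^d)$ it has outputs $y_m$ with $y_m\to g$ uniformly on $\D$ and $\nabla y_m\to\nabla g$ in $L^p(\D)$;
\item \emph{exactly universal} if it represents every PWL function.
\end{itemize}
\end{definition}

The second property implies the first. The third implies the second for all $p\le\infty$, by linear interpolation on fine uniform triangulations. The first-order notion of \citet{fm} is the case $p=\infty$.

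\section{The cost of universality in deep morphological networks}

In this section we treat depth, size and width in turn. Lower bounds are proved in Appendix~\ref{app:lower} and upper bounds in Appendix~\ref{app:upper}.

\paragraph{The existing construction.} \citet{fm} compute the products $a_{ki}x_i$ in the first layer, add them in pairs, and evaluate \eqref{eq:K} in the last unit. Table~\ref{tab} compares their guarantees with ours.

\begin{table}[ht]
\centering
\caption{Worst-case cost of representing a $K$-term function by an MPM. Starred entries follow from the earlier depth and width bounds. One network attains the first two upper bounds. The others use separate constructions.}
\label{tab}
\begin{tabular}{lccc}
\toprule
&\citet{fm}&Our upper bound&Our lower bound\\
\midrule
Depth&$O(\log d)$&$\lceil\log_2d\rceil+2$&$\lceil\log_2d\rceil+2$\\
Active parameters&$O(dK\log d)$&$9dK$&$d(K-1)$\\
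Hidden units&$O(dK\log d)^*$&$d(K-1)+\binom d2$&$d(K-1)$\\
Stored parameters&$O(d^2K^2\log d)^*$&$O(d^2K)$&$d^2(K-1)/4$\\
Width&$O(dK)$&$d+1$&$d$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Depth.} Each of the three notions of universality has its own threshold.

\begin{theorem}\label{thm:depth}
Consider the class of MPM networks of depth at most $L$ and arbitrary width.
\begin{enumerate}
\item[(a)] It is exactly universal if and only if $L\ge\lceil\log_2d\rceil+2$.
\item[(b)] For $d\ge3$ and $1\le p<\infty$, it is a first-order universal approximator in $L^p$ if and only if $L\ge\lceil\log_2d\rceil+1$.
\item[(c)] It is a universal approximator if and only if $L\ge2$.
\end{enumerate}
\end{theorem}

Near a generic point, a unit adds at most two of its inputs. This gives the lower bound in (b): with at most $h$ layers, there is a linear target whose gradient every network misses by a fixed amount almost everywhere.

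No such pointwise argument can prove (a). Indeed, $h+1$ layers reproduce any PWL function outside a set of arbitrarily small measure (Lemma~\ref{lem:lusin}). The obstruction lies where the pieces meet, as the planar case illustrates.

\begin{example}
Let $d=2$ and $f(x)=\max(a\cdot x,b\cdot x)$. A network of depth $2$ writes its output as $U+V$, a maximum plus a minimum, where each gradient of $U$ or $V$ is a multiple of $e_1$, $e_2$ or $e_1+e_2$. Each piece of $f$ splits in this way. We could take $(U,V)=(a_1x_1,a_2x_2)$ on one side of the break line and $(b_2x_2,b_1x_1)$ on the other. But $U$ is then continuous only if $a_1a_2=b_1b_2$. Every other choice also forces an algebraic relation, so a generic $f$ needs three layers.
\end{example}

In higher dimensions there is more freedom in splitting each piece. We exhaust it by arranging $d$ pieces around a common face of codimension two. Along this face $U$ has only $d-2$ free slopes, while consecutive pieces impose $d-1$ relations. Thus, for $d\ge2$, a maximum of just $d$ affine functions already needs $h+2$ layers.

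\paragraph{Residual connections.} \citet{fm} showed that the RMPM retains the guarantees of the MPM. In high dimensions it needs strictly fewer layers.

\begin{theorem}\label{thm:res}
RMPM networks of depth at most $L$ are exactly universal if and only if $L\ge\lceil\log_3d\rceil+2$.
\end{theorem}

\paragraph{Size.} The next two theorems give matching bounds for three measures of size.

\begin{theorem}\label{thm:size}
Every $K$-term function is represented by each of the following:
\begin{enumerate}
\item[(a)] an MPM of depth $\lceil\log_2d\rceil+2$ with at most $9dK$ active parameters;
\item[(b)] an MPM of depth $d+1$ with at most $d(K-1)+\binom d2$ hidden units;
\item[(c)] an MPM of width at most $4d$ with at most $4dK$ hidden units, and hence with $O(d^2K)$ stored parameters.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sizelower}
For all $d\ge1$ and $K\ge2$ there is a convex $K$-term function such that every MPM representing it, of any depth, has at least $d(K-1)$ hidden units, at least $d(K-1)$ active parameters, and at least $d^2(K-1)/4$ stored parameters.
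\end{theorem}

Theorem~\ref{thm:size}(a) removes the factor $\log d$ from the earlier bound. This part needs no new idea: it is the earlier construction with one layer saved and a tighter count. Part (c) lowers the stored size from quadratic to linear in $K$. By Theorem~\ref{thm:sizelower}, the remaining factor of order $d$ over the maxout representation is unavoidable when the layers are stored densely.

Part (b) is also informative for $d=1$. A linear interpolant of $N_s$ samples has at most $N_s$ terms, so two layers and $N_s$ units represent it. The univariate construction of \citet{fm} uses four layers and up to $N_s+2N_i+5$ units, where $N_i$ counts inflection points.

\paragraph{Width.} With unrestricted depth, one unit beyond the input dimension is enough.

\begin{theorem}\label{thm:width}
MPM networks of width $d+1$ are exactly universal. Those of width less than $d$ are not universal approximators.
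\end{theorem}

\section{Conclusion}

We determined the exact depth at which MPM and RMPM networks represent all PWL functions, and the optimal size of MPM representations. Values can be approximated with one hidden layer, but gradients require logarithmic depth however wide the network is. These results concern expressivity and make no claim about training.

Two gaps of one remain. For first-order universality with $p=\infty$, our results show that the least depth is $h+1$ or $h+2$. For $d\ge2$, they show that the least universal width is $d$ or $d+1$. We have not settled either question in general.

\appendix
\section*{Organization of the appendix}
\begin{itemize}
\item Appendix~\ref{app:lower} describes the gradients of a network, proves the obstruction to splitting (Lemma~\ref{lem:rigid}), and derives all lower bounds.
\item Appendix~\ref{app:upper} gives the constructions. It does not depend on Appendix~\ref{app:lower}.
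\end{itemize}

\section{Limitations of MPM networks}\label{app:lower}

We count free parameters by transcendence degree, a classical method of algebraic complexity \citep{bcs}. Recall that transcendence degree is additive in towers of fields and is at most the number of generators. Over a countable subfield of $\R$, almost every real tuple is algebraically independent.

We need two lemmas. To a network we attach a field $\F$. For an RMPM with a residual connection in its first layer, let $\F=\Q(\alpha^{(1)}_1,\dots,\alpha^{(1)}_d)$. In all other cases let $\F=\Q$. Put $e_0=0$ and $\nabla x^{(n)}_0=0$.

\begin{lemma}\label{lem:grad}
There is an arrangement on whose chambers all units are affine and each maximum and minimum is attained by a fixed argument. On each chamber,
\begin{equation}\label{eq:grad}
\nabla x^{(n)}_i=\alpha^{(n)}_i\big(\nabla x^{(n-1)}_j+\nabla x^{(n-1)}_k\big)\quad\text{for some }j,k\ge0,
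\end{equation}
with $\nabla x^{(n-1)}_i$ added in a residual layer. In an MPM, this gradient lies in the real span of at most $2^{n-1}$ vectors from $\mathcal A=\{e_j+e_k:0\le j,k\le d\}$. In an RMPM, it lies in the real span of at most $3^{n-1}$ vectors from $\F^d$.
\end{lemma}

\begin{proof}
Suppose that layer $n-1$ is affine on the chambers of an arrangement. For each chamber and each unit of layer $n$, add the hyperplanes on which two arguments with different gradients agree. The order of the arguments is constant on each new chamber, which gives \eqref{eq:grad} by induction. A first-layer gradient is a multiple of $e_j+e_k$, or equals $e_i+\alpha^{(1)}_i(e_j+e_k)\in\F^d$ in the residual case. Each later gradient is a linear combination of two gradients from the previous layer, or of three in a residual layer.
\end{proof}

We now define the hard functions. Let $d\ge2$. A \emph{datum} consists of $c\in\R^d$, $B\in\R^{d\times2}$ and distinct points $\xi_1,\dots,\xi_d\in\R^2$ such that, for each $k<d$, some $z\in\R^2$ satisfies
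\[
\xi_k\cdot z=\xi_{k+1}\cdot z>\xi_j\cdot z\qquad\text{for all }j\ne k,k+1.
\]
This holds for consecutive vertices of a convex polygon, in particular whenever each $\xi_k$ is close enough to $(k,k^2)$. The data therefore contain an open subset of $\R^{5d}$. The function of a datum is
\begin{equation}\label{eq:hard}
f(x)=\max_{k\in[d]}a_k\cdot x,\qquad a_k=c+B\xi_k.
\end{equation}

For any subfield $\F\subset\R$, call $g\in\R^d$ \emph{$\F$-degenerate} if $\nu\cdot g=0$ for some non-zero $\nu\in\F^d$. Every vector in the real span of fewer than $d$ elements of $\F^d$ is $\F$-degenerate.

\begin{lemma}[Obstruction to splitting]\label{lem:rigid}
Let the $5d$ entries of a datum be algebraically independent over $\F$. Let $U,V$ be PWL functions whose gradients on all chambers are $\F$-degenerate. Then $U+V$ does not agree with the function \eqref{eq:hard} on any neighborhood of $0$.
\end{lemma}

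\begin{proof}
Algebraic independence has three consequences, each of which says that a non-zero polynomial over $\F$ does not vanish at the datum:
\begin{enumerate}
\item[(i)] the top $2\times2$ block of $B$ is invertible;
\item[(ii)] $\nu\cdot a_k\ne0$ for all $k$ and all non-zero $\nu\in\F^d$;
\item[(iii)] $\det(B^\top\nu,B^\top\mu)\ne0$ for all linearly independent $\nu,\mu\in\F^d$.
\end{enumerate}
Suppose that $f=U+V$ on an open neighborhood of $0$. Fix an arrangement on whose chambers $f$, $U$ and $V$ are affine, and which contains the hyperplanes $H_k=\{x:a_k\cdot x=a_{k+1}\cdot x\}$ for $k<d$.

\emph{Step 1: localization.} Let $R=\ker B^\top$. A hyperplane not containing $R$ meets $R$ in a proper, possibly empty, affine subspace. Hence our neighborhood contains an open ball $\Omega$, centered at a point $x_0\in R$, such that every hyperplane of the arrangement meeting $\Omega$ contains $R$.

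Let $x\in\Omega$ lie in a chamber and let $r\in R\cap\Omega$. The half-open segment $[x,r)$ meets no hyperplane, so $r$ is in the closure of that chamber. Thus all affine pieces of $U$ in $\Omega$ agree on $R\cap\Omega$, and their gradients differ by elements of $R^\perp=B\R^2$. They all have the form
\[
\tau+B\eta,\qquad\eta\in\R^2,
\]
with one common $\tau\in\R^d$. By (i) we may take $\tau_1=\tau_2=0$. The field $\E=\F(c,B,\tau)$ then has transcendence degree at most $d-2$ over $\F(c,B)$.

\emph{Step 2: crossing a facet.} Fix $k<d$. The set of $x\in H_k$ with $a_k\cdot x>a_j\cdot x$ for all $j\ne k,k+1$ is a relatively open cone in $H_k$. It is non-empty because $B^\top$ is onto. It is invariant under translation by $R$, so it meets $\Omega$. Choose a point of it in $\Omega$ that lies on no other hyperplane of the arrangement.

Two chambers touch this point, and $f$ has gradients $a_k$ and $a_{k+1}$ on them. Let $g=\tau+B\eta$ and $g'=\tau+B\eta'$ be the respective gradients of $U$. Since $U$ is continuous, $g-g'$ is normal to $H_k$, and so is a multiple of $B(\xi_k-\xi_{k+1})$. As $B$ is injective,
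\begin{equation}\label{eq:jump}
\det(\eta'-\eta,\ \xi_{k+1}-\xi_k)=0.
\end{equation}

\emph{Step 3: each facet forces a relation.} On the first chamber $V$ has gradient $a_k-g$. Choose non-zero $\nu,\mu\in\F^d$ with $\nu\cdot g=0$ and $\mu\cdot(a_k-g)=0$. They are linearly independent, since otherwise $\nu\cdot a_k=0$, contrary to (ii). By (iii), $\bar\nu=B^\top\nu$ and $\bar\mu=B^\top\mu$ form a basis of $\R^2$. The two equations read
\begin{equation}\label{eq:lin}
\bar\nu\cdot\eta=-\nu\cdot\tau,\qquad\bar\mu\cdot\eta=\bar\mu\cdot\xi_k+\mu\cdot(c-\tau).
\end{equation}
Their unique solution is $\eta=P\xi_k+\kappa$, where $P$ is the projection onto $\bar\nu^\perp$ along $\bar\mu^\perp$, and $P$ and $\kappa$ have entries in $\E$. In the same way $\eta'=P'\xi_{k+1}+\kappa'$, with a rank-one projection $P'$ and a vector $\kappa'$ over $\E$. By \eqref{eq:jump}, $\xi_{k+1}$ is a zero of the polynomial
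\[
\zeta\longmapsto\det(P'\zeta+\kappa'-P\xi_k-\kappa,\ \zeta-\xi_k),
\]
whose coefficients lie in $\E(\xi_k)$. Its quadratic part is $\det(P'\zeta,\zeta)$. For non-zero $u\in\operatorname{im}P'$ and $v\in\ker P'$, this part takes the value $\det(u,v)\ne0$ at $\zeta=u+v$. The polynomial is therefore non-zero, and adjoining the two coordinates of $\xi_{k+1}$ to $\E(\xi_1,\dots,\xi_k)$ raises the transcendence degree by at most one.

\emph{Step 4: counting.} Adjoin to $\F(c,B)$ first $\tau$, then $\xi_1$, and then $\xi_2,\dots,\xi_d$. The transcendence degree of this extension is at most
\[
(d-2)+2+(d-1)=2d-1.
\]
But the $2d$ coordinates of the $\xi_k$ are algebraically independent over $\F(c,B)$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:depth}]
A network of depth $1$ is non-decreasing in each variable, so it cannot approximate $-x_1$. This proves (c), and also (a) for $d=1$.

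For (b), let $L\le h$, so that $2^{L-1}<d$. By Lemma~\ref{lem:grad}, $\nabla y$ lies almost everywhere in the union $\Sigma$ of the finitely many proper subspaces spanned by subsets of $\mathcal A$. Choose $a\notin\Sigma$. Every such network satisfies $\|\nabla y-a\|_\infty\ge\dist(a,\Sigma)>0$ almost everywhere, so the gradient of $a\cdot x$ is not approximated in any $L^p$.

For (a), let $d\ge2$ and $L\le h+1$. Write $y=U+V$, where $U$ and $V$ are the maximum and the minimum in the output unit. On each chamber, each of $\nabla U$ and $\nabla V$ is zero or a gradient from layer $L-1$. It therefore lies in the span of at most $\max(1,2^{L-2})<d$ elements of $\mathcal A$, and is $\Q$-degenerate. Take a datum that is algebraically independent over $\Q$ and an interior point $z$ of $\D$. By Lemma~\ref{lem:rigid}, the network does not represent $f(x-z)$.
\end{proof}

\begin{rmk}
Transcendental slopes are only a convenience here. For an MPM, the normals $\nu,\mu$ can be drawn from a finite set depending only on $d$, and for this set (i)--(iii) hold outside a proper algebraic set of data. The remaining data for which \eqref{eq:jump}, \eqref{eq:lin} and its analogue for $\eta'$ are solvable for all $k$, with a common $\tau$ and some choice of normals, form a semialgebraic set. By Steps 3 and 4 it contains no algebraically independent tuple, so it is null, and hence nowhere dense. The hard data thus contain an open set, and in particular rational points.
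\end{rmk}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:res}]
For $d=1$, monotonicity again excludes depth $1$. Let $d\ge2$. The field $\F$ now depends on the network, so we use several data at once. Choose disjoint closed cubes $Q_0,\dots,Q_d\subset\D$ with centers $z_j$. Choose $d+1$ data, with functions $f_j$, whose $5d(d+1)$ entries are algebraically independent over $\Q$. For large $M$, the PWL function
\[
f(x)=\max_j\big(f_j(x-z_j)-M\dist(x,Q_j)\big)
\]
equals $f_j(x-z_j)$ on $Q_j$ for every $j$.

Suppose that an RMPM of depth $L\le\lceil\log_3d\rceil+1$ represents $f$. Its field $\F$ has transcendence degree at most $d$. If each datum were algebraically dependent over $\F$, the field generated by $\F$ and all the data would have transcendence degree at most $d+(d+1)(5d-1)<5d(d+1)$, which is impossible. So some datum, say the $j$-th, is independent over $\F$. Since $\max(1,3^{L-2})<d$, Lemma~\ref{lem:grad} shows that the maximum and minimum in the output unit have $\F$-degenerate gradients. This contradicts Lemma~\ref{lem:rigid} on $Q_j$.
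\end{proof}

For the size bounds, the idea is that slopes come only from activations, and that a layer can be narrow only after most of the slopes have been produced.

\begin{proof}[Proof of Theorem~\ref{thm:sizelower}]
Let $m=K-1$. Choose interior points $z_1,\dots,z_m$ of $\D$ whose $dm$ coordinates are algebraically independent over $\Q$, and put
\[
f(x)=\max_{k\in[m]}\big(2z_k\cdot x-\|z_k\|_2^2\big).
\]
This is a $K$-term function whose minimum has the single term $0$. The $k$-th term equals $\|x\|_2^2-\|x-z_k\|_2^2$, so $\nabla f=2z_k$ near $z_k$.

Take an MPM representing $f$. Let $S_n=N^{(1)}+\dots+N^{(n)}$, and let $\F_n$ be the field generated by the activations of layers $1,\dots,n$, with $S_0=0$ and $\F_0=\Q$. By \eqref{eq:grad}, all gradients in layer $n$ lie in $\F_n^d$. Since the output activation is $1$, each $z_k$ lies in $\F_{L-1}^d$. Hence $S_{L-1}\ge dm$, which gives the first two claims.

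Now fix a hidden layer $n$. On a chamber where $\nabla y=2z_k$, iterating \eqref{eq:grad} expresses $z_k$ as a real linear combination of the $N^{(n)}$ gradients of layer $n$. Each of these is a real multiple of a vector in $\F_{n-1}^d$. So the coordinates of all the $z_k$ lie in a field generated over $\F_{n-1}$ by $mN^{(n)}$ numbers, and
\begin{equation}\label{eq:neck}
dm\le S_{n-1}+mN^{(n)}.
\end{equation}
Let $r\le L-1$ be the first index with $S_r\ge dm/2$. By \eqref{eq:neck}, $N^{(n)}>d/2$ for $1\le n\le r$, and also $N^{(0)}=d$. The number of weights is therefore at least
\[
\sum_{n=1}^rN^{(n)}N^{(n-1)}\ge\frac d2S_r\ge\frac{d^2m}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:width}]
Let $N^{(1)}<d$. The first layer is affine on the chambers of an arrangement whose number of hyperplanes is bounded in terms of $d$. Within a fixed cube in $\D$, their $\rho$-neighborhoods have total volume $O(\rho)$, uniformly in the parameters. So there is $\rho>0$, depending only on $\D$ and $d$, such that the first layer is affine on some closed ball in $\D$ of radius $\rho$. Let $z$ be its center.

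The linear part of the layer there annihilates some $v$ with $\|v\|_2=\rho$, so $y(z-v)=y(z)=y(z+v)$. For $g(x)=\|x\|_2^2$ we have $g(z+v)+g(z-v)-2g(z)=2\rho^2$. Hence $\sup_\D|y-g|\ge\rho^2/2$.
\end{proof}

\section{Networks attaining the bounds}\label{app:upper}

All constructions use the device of \citet{fm} for separating the maximum from the minimum by a large constant. We record it in a general form.

\begin{lemma}\label{lem:unit}
Let $z$ range over a bounded subset of $\R^N$, and put $z_0=0$. Let $A,A'\subseteq\{0,\dots,N\}$ be non-empty with $A\cap A'\subseteq\{0\}$. For any real $u_j,v_j,\alpha$, one MPM unit with at most $|A|+|A'|$ active weights and biases computes
\[
\alpha\Big(\max_{j\in A}(z_j+u_j)+\min_{j\in A'}(z_j+v_j)\Big).
\]
\end{lemma}

\begin{proof}
Let $M$ bound all $|z_j|,|u_j|,|v_j|$, and take $C>3M$. Give input $j\ge1$ the weight $u_j+C$ if $j\in A$, the weight $v_j-C$ if $j\in A'$, and the weight $0$ otherwise. Set the bias of the maximum to $u_0+C$ if $0\in A$, and that of the minimum to $v_0-C$ if $0\in A'$. Set any remaining bias to $0$. The terms from $A$ exceed $M$, those from $A'$ are below $-M$, and all others lie in $[-M,M]$. So the maximum is attained in $A$, the minimum is attained in $A'$, and $C$ cancels.
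\end{proof}

In particular, a unit with three active parameters computes $\alpha(z_j+u)$, or $\alpha(z_j+z_k)$ for $j\ne k$. All intermediate values are bounded on a compact domain, so the lemma can be applied layer by layer.

\begin{proof}[Proof of Theorem~\ref{thm:size} and of the upper bound in Theorem~\ref{thm:depth}(a)]
(a) Compute each $a_k\cdot x$ by a tree with levels $0,\dots,h$. Level $0$ holds the $d$ products $a_{ki}x_i$. Each further level adds the values in pairs and copies a leftover value if there is one. There are $d-1$ additions and at most $h\le d-1$ copies, so a tree has at most $3d-2$ units. Place the $K$ trees side by side in layers $1,\dots,h+1$. The output unit evaluates \eqref{eq:K} by Lemma~\ref{lem:unit}, with the $b_k$ as offsets. There are at most $3(3d-2)K+K\le9dK$ active parameters.

(b) Fix $k_0\in J$. Adding $\ell_{k_0}$ to the terms in $I$ and subtracting it from those in $J$ leaves $f$ unchanged. We may thus assume $\ell_{k_0}=0$, a term that the output bias supplies. For the other $K-1$ terms we use a Horner-type scheme. For $0\le n\le d$, let $c_{kn}$ be the first non-zero entry of $(a_{k,n+1},\dots,a_{kd},1)$, and put
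\[
s_{kn}=c_{kn}^{-1}\sum_{i\le n}a_{ki}x_i.
\]
Then $s_{k0}=0$ and $s_{kd}=a_k\cdot x$. If $a_{kn}=0$, then $s_{kn}=s_{k,n-1}$. Otherwise $c_{k,n-1}=a_{kn}$, and
\[
s_{kn}=\frac{a_{kn}}{c_{kn}}\,(s_{k,n-1}+x_n).
\]
Either update takes one unit. Let layer $n\in[d]$ hold the $K-1$ values $s_{kn}$ and copies of $x_{n+1},\dots,x_d$. This uses $d(K-1)+\binom d2$ units, and the output unit again evaluates \eqref{eq:K}.

(c) Stagger the trees of (a), placing level $j$ of tree $k$ in layer $k+j$. Keep copies of $x$ in layers $1,\dots,K-1$. In layer $k+h+1$ place the two running values
\[
\max_{i\in I,\ i\le k}\ell_i\qquad\text{and}\qquad\min_{i\in J,\ i\le k}\ell_i,
\]
omitting either while its index set is empty. One unit computes each of them from its previous value and the root of tree $k$, both of which lie in layer $k+h$. The output unit adds the two final values. Each level occurs at most once in a given layer, so the width is at most $d+(3d-2)+2=4d$. There are at most $dK+(3d-2)K+2K=4dK$ hidden units, and each unit stores at most $4d+3$ parameters.
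\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:res}]
Let $t=\lceil\log_3d\rceil$. The first layer holds the products $a_{ki}x_i$, padded with zeros to $3^t$ summands for each $k$. Its size $3^tK$ exceeds $d$, so it has no residual connection. The next $t$ layers have the same size and are residual. In each, group the remaining summands for each $k$ into triples. The unit at the first position of a triple adds the other two summands, and its residual connection adds the first. All other units get activation $0$ and are not used again. Layer $t+1$ then contains every $a_k\cdot x$, and the output unit evaluates \eqref{eq:K}.
\end{proof}

We next save one layer at the price of a small exceptional set. The idea is to write $f=(f/2+\omega)+(f/2-\omega)$, where a fine sawtooth $\omega$ makes each summand depend locally on about half of the variables. Such a sawtooth is a simple laminate, familiar from the calculus of variations \citep{ball}. We then localize the affine pieces of each summand with pyramids, as used by \citet{luo}, in a way that costs no extra layer.

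\begin{lemma}\label{lem:lusin}
Let $d\ge3$, let $f$ be PWL and $\Lambda$-Lipschitz with $\Lambda>0$, and let $Q$ be a closed cube. For every $\varepsilon>0$ there is an MPM of depth $h+1$ whose output is $8\Lambda$-Lipschitz on $Q$ and equals $f$ on a compact set $E\subseteq Q$ with $\operatorname{vol}(Q\setminus E)<\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Splitting.} Put $s=2^{h-1}$, so that $2\le s<d\le2s$. Partition $[d]$ into sets $S,T$ of size at most $s$. Write $a_S$ for the vector $a$ with its entries outside $S$ set to zero, and likewise $a_T$. Let $\Gamma$ be the union of the hyperplanes of a non-empty arrangement for $f$. For $\theta>0$, define on each chamber, with $a=\nabla f$ there,
\[
q=\tfrac12(a_S-a_T),\qquad\omega(x)=\min\Big(\dist(q\cdot x,\theta\mathbb Z),\ \tfrac\Lambda2\dist(x,\Gamma)\Big),
\]
and put $\omega=0$ on $\Gamma$. The function $\omega$ is continuous. Since $\|q\|_1\le\Lambda/2$, it is $\Lambda/2$-Lipschitz on each closed chamber, and hence on $\R^d$. So $U=f/2+\omega$ and $V=f/2-\omega$ are $\Lambda$-Lipschitz.

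Let $G$ be the open set of points outside $\Gamma$ near which $\omega$ is affine with gradient $\pm q$. On $G$ the pair $(\nabla U,\nabla V)$ is $(a_S,a_T)$ or $(a_T,a_S)$. The set $G$ contains almost every point at distance more than $\theta/\Lambda$ from $\Gamma$. For small $\theta$ we can therefore choose a non-empty compact $E\subseteq G\cap Q$ with $\operatorname{vol}(Q\setminus E)<\varepsilon$. Choose $\delta>0$ so that the closed $4\delta$-ball about each point of $E$ lies in $G$. Then $U$ and $V$ are affine on each such ball. Let $\mathcal N\subseteq E$ be a finite $\delta$-net of $E$.

\emph{Localizing.} For $r\in\mathcal N$, let $g=\nabla U(r)$, and choose distinct indices $i_1,\dots,i_s$ covering its support. With $\rho=\|x-r\|_\infty$, put
\[
u_r(x)=U(r)+\sum_{j=2}^sg_{i_j}(x_{i_j}-r_{i_j})+\min\big(g_{i_1}(x_{i_1}-r_{i_1}),\ \Lambda(4\delta-3\rho)\big).
\]
As $\|g\|_1\le\Lambda$, this function is $4\Lambda$-Lipschitz and has the following properties.
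\begin{itemize}
\item If $\rho\le\delta$, the first argument attains the minimum, so $u_r(x)=U(x)$.
\item If $\rho\le4\delta$, then $u_r(x)\le U(r)+g\cdot(x-r)=U(x)$.
\item If $\rho\ge4\delta$, then $u_r(x)\le U(r)+\Lambda\rho+\Lambda(4\delta-3\rho)\le U(r)-\Lambda\rho\le U(x)$.
\end{itemize}
Hence $\max_ru_r=U$ on $E$. The same construction for $-V$ gives functions $v_r$ with $\max_rv_r=-V$ on $E$. So
\[
y=\max_{r\in\mathcal N}u_r+\min_{r\in\mathcal N}(-v_r)
\]
is $8\Lambda$-Lipschitz and equals $f$ on $E$.

\emph{Counting layers.} The pyramid $\Lambda(4\delta-3\rho)$ is the minimum of the $2d$ functions $4\Lambda\delta\pm3\Lambda(x_i-r_i)$. Layer $1$ computes the products $g_{i_j}x_{i_j}$ and $\pm3\Lambda x_i$. In layer $2$, by Lemma~\ref{lem:unit}, a single unit adds the term $j=2$ and all remaining constants to the whole minimum in $u_r$. The other $s-2$ terms are added in pairs. This leaves $2^{h-2}$ summands, so $u_r$ is available in layer $h$. The same holds for $-v_r$, using activation $-1$ in its last unit. Layer $h+1$ computes $y$ on $Q$.
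\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:depth}(b) and (c)]
Fix a closed cube $Q\supseteq\D$.

(b) By linear interpolation it suffices to approximate a PWL function $f$. Take $y$ and $E$ from Lemma~\ref{lem:lusin}. The function $y-f$ is $9\Lambda$-Lipschitz on $Q$ and vanishes on $E$, so its gradient vanishes almost everywhere on $E$. Thus $\|\nabla y-\nabla f\|_{L^p(Q)}=O(\varepsilon^{1/p})$. Every point of $Q$ is within $O(\varepsilon^{1/d})$ of $E$, so also $y\to f$ uniformly as $\varepsilon\to0$.

(c) We approximate increasing functions by suprema of erosions, in the spirit of \citet{ms}, and let the output unit subtract two of them. By the Weierstrass theorem, we may assume that the target $g$ is a polynomial. Let $M$ bound its partial derivatives on $Q$ in absolute value. Then $g_2=M\sum_jx_j$ and $g_1=g+g_2$ are non-decreasing in each variable and $\Lambda$-Lipschitz on $Q$, with $\Lambda=2dM$.

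Put $\psi_r(x)=0\wedge\min_j(x_j-r_j)$. For $x,r\in Q$ we have $\|r-(x\wedge r)\|_\infty=-\psi_r(x)$, and so
\[
g_i(x)\ge g_i(x\wedge r)\ge g_i(r)+\Lambda\psi_r(x)\ge g_i(x)-2\Lambda\|x-r\|_\infty.
\]
Let $r$ range over a finite $\delta$-net of $Q$. Then $\hat g_i=\max_r(g_i(r)+\Lambda\psi_r)$ lies between $g_i-2\Lambda\delta$ and $g_i$. Hence
\[
\hat g_1-\hat g_2=\max_r\big(\Lambda\psi_r+g_1(r)\big)+\min_r\big(-\Lambda\psi_r-g_2(r)\big)
\]
is within $2\Lambda\delta$ of $g$. By Lemma~\ref{lem:unit}, it is computed by an MPM with one hidden layer, whose units are $\pm\Lambda\psi_r$.
\end{proof}

For the width bound we use the decomposition of \citet{ws}; see also \citet{koutschan}. We include the known short argument because we need affine independence, and not only a bound on the number of arguments.

\begin{lemma}\label{lem:ws}
Every PWL function is a finite sum of terms $\pm\max(\ell_0,\dots,\ell_m)$, in each of which the affine functions $\ell_0,\dots,\ell_m$ have affinely independent gradients.
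\end{lemma}

\begin{proof}
By \eqref{eq:K} it suffices to treat one maximum, and we use induction on its number of arguments. If their gradients are affinely dependent, there is $\lambda\ne0$ with $\sum_i\lambda_i=0$ such that $\sum_i\lambda_i\ell_i$ is constant. Replacing $\lambda$ by $-\lambda$ if necessary, assume that this constant is at most $0$. The set $P=\{i:\lambda_i>0\}$ is non-empty and proper, and comparing weighted averages gives $\min_{i\in P}\ell_i\le\max_{j\notin P}\ell_j$ everywhere. It follows that
\[
\sum_{S\subseteq P}(-1)^{|S|}\max_{j\in S\cup P^c}\ell_j=0.
\]
Indeed, at a given point choose $i\in P$ with $\ell_i\le\max_{j\notin P}\ell_j$. For $i\notin S$, the terms for $S$ and $S\cup\{i\}$ then cancel. The term $S=P$ is, up to sign, the original maximum, and all other terms have fewer arguments.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:width}]
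As in \citet{hs}, $d$ units store the input in changing affine coordinates and one unit holds a partial result $t$. The first layer maps $x$ to $(x,0)$.

By Lemma~\ref{lem:unit}, one layer of width $d+1$ can translate coordinates, scale them, or add one coordinate to another while copying the rest. By Gaussian elimination, every invertible affine map of $\R^{d+1}$ is a composition of such layers.

Consider a term $\sigma\max(\ell_0,\dots,\ell_m)$ from Lemma~\ref{lem:ws}, with $\sigma=\pm1$. The functions $z_i=\ell_i-\ell_0$, $i\in[m]$, have linearly independent gradients, so they extend to affine coordinates $z=(z_1,\dots,z_d)$ on $\R^d$. Apply in turn the maps
\[
(x,t)\ \mapsto\ (z,\sigma t)\ \mapsto\ \big(z,\ \sigma t+\max(0,z_1,\dots,z_m)\big)\ \mapsto\ \big(x,\ t+\sigma\max(\ell_0,\dots,\ell_m)\big).
\]
The first is invertible and affine. So is the third, which is $(z,t')\mapsto(x,\sigma t'+\sigma\ell_0(x))$. The second is a single layer, whose last unit uses Lemma~\ref{lem:unit} with $A=\{0,\dots,m\}$ and $A'=\{d+1\}$. After all terms have been processed, the last coordinate equals $f(x)$, and the output unit copies it.
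\end{proof}

\end{document}
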